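\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\link}{\mathsf{p}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\spn}{sp}

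\begin{document}
\title{Neural Proximal Policy Optimization Attains\\ the Dimension-Free Minimax Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal policy optimization (PPO) with overparametrized two-layer networks and a temporal-difference critic is known to reach a globally optimal policy. We determine how many samples this takes. Suppose that the normalized action-value functions lie in a ball of radius $R$ of the neural tangent class and that the state concentrability coefficient is bounded. For small $\epsilon$, we prove that a variant of neural PPO finds an $\epsilon$-optimal policy from $\tO(|\cA|R^2(1-\gamma)^{-3}\epsilon^{-4})$ on-policy transitions in every input dimension. With one more factor of $|\cA|$, the bound holds for all $\epsilon$. We also prove that no algorithm improves on the former bound by more than logarithmic factors. The analysis never asks an individual critic to be accurate. It bounds the bias of the critic in a Dirichlet form and lets the policy updates average out the remaining noise.
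\end{abstract}

\section{Introduction}
Proximal policy optimization (PPO) and trust region policy optimization (TRPO) \citep{schulman17,schulman15} alternate between fitting a critic and moving the policy a short distance in the direction that the critic suggests. \citet{liu19} proved that this scheme converges globally when the actor and the critic are wide two-layer networks and the critic is trained by temporal-difference learning (TD). Let $H=1/(1-\gamma)$ be the effective horizon. Their rate is $\mathcal O(H/\sqrt K)$ after $K$ iterations, with order $K^6$ transitions per iteration. Accuracy $\epsilon$ thus costs order $(H/\epsilon)^{14}$ transitions. The bound also depends on the ratio between the action probabilities of the optimal and current policies, which the algorithm does not control. Later work lowered the power of $1/\epsilon$ to four \citep{alfano23}, but left large factors in the horizon and in distribution mismatch.

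Three questions stand between these guarantees and the true statistical cost. (i) Must each critic be accurate, or can its errors cancel across iterations? (ii) How many powers of $H$ are lost by bootstrapping from one-step, on-policy transitions? (iii) How many transitions does any algorithm need?

\vskip4pt
\noindent{\bf Contribution.} We keep the objective and the sampling model of \citet{liu19}. Let $A$ be the number of actions, $R$ the radius of the class containing the action-value functions, and $C$ a bound on the density ratio between stationary \emph{state} distributions. For two parameter schedules of a variant of neural PPO, we prove the sample complexities
\begin{equation}\label{eq:intro}
\tO\Bigl(\frac{C^2A^2R^2H^3}{\epsilon^4}\Bigr)
\qquad\text{and}\qquad
\tO\Bigl(\frac{CAR^2H^3}{\epsilon^4}\cdot\bigl(\min\{C,H^2\}+\epsilon H(H+R)\bigr)\Bigr).
\end{equation}
They involve no input dimension, covariance eigenvalue, or action-level density ratio, and they do not need the regularity condition that \citet{liu19} place on stationary distributions. We then show that every algorithm needs
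\[
\widetilde\Omega\bigl(CAR^2H^3/\epsilon^4\bigr)
\]
transitions, even in logarithmic input dimension. For bounded $C$ and small $\epsilon$, this determines the minimax sample complexity jointly in $\epsilon$, $H$, $R$, and $A$. For bounded $H$, it does so jointly in $\epsilon$, $C$, $R$, and $A$. When $C$ and $H$ both grow, a factor of $\min\{C,H^2\}$ remains open. We also obtain an $\tO(\epsilon^{-4})$ bound under the second-moment density ratios of \citet{liu19} alone.

The exponents arise as follows. TD with a constant stepsize and no projection has a bias of order $R/\sqrt T$ after $T$ steps, when the error is measured on advantages. The rest of its error has mean zero and variance of order $1/H$. Making the bias smaller than $\epsilon/H$ takes $T\approx R^2H^2/\epsilon^2$ steps. Averaging the noise to the same level takes $K\approx H/\epsilon^2$ policy updates. The product matches the lower bound.

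\vskip4pt
\noindent{\bf More Related Work.} For neural natural actor-critic, \citet{cayci22} obtain $\tO(\epsilon^{-5})$ samples for an entropy-regularized objective and $\tO(\epsilon^{-6})$ without regularization. Their networks are narrower than ours at the standard initialization scale. The closest result is that of \citet[Corollary J.4]{alfano23}, which gives $\tO(C_v^2\nu_\mu^5H^7/\bar\epsilon^4)$ with a neural critic. There $C_v$ is a state-action concentrability coefficient, $\nu_\mu$ is a further mismatch coefficient, values are unnormalized, and the radius is suppressed. In these units, $\bar\epsilon=H\epsilon$ and $\bar R=HR$, the first bound in \eqref{eq:intro} is $\tO(C^2A^2\bar R^2H^5/\bar\epsilon^4)$. Their sampling distributions differ from ours, and they treat the last iterate while we treat a random iterate. Smaller powers of $1/\epsilon$ are known, up to approximation errors, under further conditions such as nondegenerate Fisher information \citep{gaur24,ganesh25,naskar26}. The rates of \citet{xu23} and \citet{zou25} depend on intrinsic dimension or metric entropy. We know of no earlier matching bounds in the horizon, radius, and number of actions for this problem.

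Several of our tools have precedents. \citet{lan23} separates bias from variance in policy mirror descent. The Dirichlet form of TD and its link to advantages are due to \citet{ollivier18}; see also \citet{liuo21} and, for networks, \citet{tian23}. The variance bound of order $1/H$ is a stationary form of the total variance argument of \citet{azar13}. \citet{hu22} analyze projection-free TD and use the mirror descent potential to control the iterates. The sum of entropy and a small logarithmic barrier appears in \citet{bubeck18}, the use of a barrier to offset inverse probabilities in \citet{agarwal17}, and its stability under unbounded losses in \citet{dai23}. \citet{huang26} study how PPO preserves coverage in contextual bandits.

\section{Background}
\noindent{\bf Markov Decision Process.} Let $(\cS,\cA,\mathcal P,r,\gamma)$ be a Markov decision process (MDP) with $A=|\cA|\ge2$ actions and $H=1/(1-\gamma)$. Each pair $x=(s,a)$ is a vector in $\RR^d$ with $\|x\|_2\le1$. For a stationary policy $\pi$, the normalized value functions are
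\[
Q^\pi(s,a)=(1-\gamma)\,\E\Bigl[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Bigm|s_0=s,\,a_0=a\Bigr],
\qquad V^\pi(s)=\la Q^\pi(s,\cdot),\pi(\cdot\,|\,s)\ra.
\]
Let $\nu_\pi$ be the stationary state distribution of $\pi$, and let $\sigma_\pi=\nu_\pi\pi$. The optimal policy $\pi^*$ maximizes $V^\pi$ at every state and has stationary distributions $\nu^*$ and $\sigma^*$. Performance is measured by
\[
\Gap(\pi)=\mathcal L(\pi^*)-\mathcal L(\pi),\qquad \mathcal L(\pi)=\E_{\nu^*}[V^\pi(s)].
\]
One \emph{transition under $\pi$} is an independent draw of $(x,r(x),x')$, where $x\sim\sigma_\pi$, $s'\sim\mathcal P(\cdot\,|\,x)$, $a'\sim\pi(\cdot\,|\,s')$, and $x'=(s',a')$.

Inner products, the variance $\Var_\pi(g)$, and the span $\spn(g)=\max_ag(s,a)-\min_ag(s,a)$ are taken over actions at a state $s$, which we often suppress. The letter $c$ denotes an absolute constant that may change between occurrences. A tilde on $\mathcal O$, $\Omega$, or $\Theta$ hides logarithmic factors.

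\vskip4pt
\noindent{\bf PPO and TRPO.} Given a policy $p$ and a critic $Q$ at a state, the ideal PPO update maximizes $\la Q,q\ra-\beta D(q\,\|\,p)$ over distributions $q$. TRPO imposes the divergence $D$ as a constraint instead. \citet{liu19} take $D=\KL$. We add a barrier term with weight $\lambda\in\{1/A,1\}$,
\begin{equation}\label{eq:div}
D(q\,\|\,p)=\KL(q\,\|\,p)+\lambda\sum_{a}\Bigl(\frac{q_a}{p_a}-1-\log\frac{q_a}{p_a}\Bigr).
\end{equation}
This is the Bregman divergence of $\Psi(p)=\sum_ap_a\log p_a-\lambda\sum_a\log p_a$.

\section{Neural PPO}
\noindent{\bf Neural Network Parametrization.} The actor $f_\theta=u_\theta$ and the critic $Q_\omega=u_\omega$ are copies of
\[
u_\alpha(x)=\frac1{\sqrt m}\sum_{i=1}^mb_i\max\{[\alpha]_i^\top x,0\}.
\]
They share one initialization, with independent $b_i\sim{\rm Unif}\{-1,1\}$ and $[\alpha(0)]_i\sim\mathcal N(0,\kappa^2I_d/d)$. Only $\alpha$ is trained. The standard scale is $\kappa=1$, and we allow any $\kappa\ge1$. The derivative of the activation at zero is taken to be zero. The tangent feature $\phi(x)=\nabla_\alpha u_{\alpha(0)}(x)$ satisfies $\|\phi(x)\|_2\le1$. All results also hold, with the same proofs, for the \emph{centered} network, in which the initial output is subtracted so that $u_{\alpha(0)}=0$.

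\vskip4pt
\noindent{\bf Policy Improvement.} For $f\in\RR^A$, let $\Phi(f)=\max_p\{\la f,p\ra-\Psi(p)\}$, where $p$ ranges over the simplex. Denote the maximizer by $\link(f)$. It is characterized by
\begin{equation}\label{eq:link}
\log p_a-\lambda/p_a=f_a-\mu\quad\text{for all }a,
\end{equation}
with a normalizing scalar $\mu$. Setting $\lambda=0$ would give the softmax.

\begin{proposition}\label{prop:update}
The maximizer of $\la Q,q\ra-\beta D(q\,\|\,\link(f))$ over distributions $q$ is $\link(f+Q/\beta)$.
\end{proposition}
\begin{proof}
By \eqref{eq:link}, $D(q\,\|\,\link(f))=\Psi(q)-\la f,q\ra+\Phi(f)$.
\end{proof}

Ideal updates therefore add up the critics. We represent this sum by averaging their weights, so the actor is a single network and uses no samples.

\vskip4pt
\noindent{\bf Policy Evaluation.} Starting from $\omega(0)=\alpha(0)$, we run TD without projection,
\begin{equation}\label{eq:td}
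\omega(t+1)=\omega(t)-\eta\,\widehat\delta_t\nabla_\omega Q_{\omega(t)}(x_t),\qquad
\widehat\delta_t=Q_{\omega(t)}(x_t)-(1-\gamma)r(x_t)-\gamma Q_{\omega(t)}(x_t').
\end{equation}

\noindent{\bf Neural PPO.} Algorithm \ref{alg} combines the two steps and uses $KT$ transitions. We abbreviate $\nu_{\pi_k}$ and $\sigma_{\pi_k}$ to $\nu_k$ and $\sigma_k$.

\begin{algorithm}[H]
\caption{Neural PPO with Averaged Weights}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\theta_0=\alpha(0)$
\FOR{$k=0,\dots,K-1$}
\STATE Set $\pi_k(\cdot\,|\,s)=\link\bigl(kf_{\theta_k}(s,\cdot)/\beta\bigr)$
\STATE Run \eqref{eq:td} on $T$ fresh transitions under $\pi_k$ and set $\omega_k=T^{-1}\sum_{t<T}\omega(t)$
\STATE Set $\theta_{k+1}=(k\theta_k+\omega_k)/(k+1)$
\ENDFOR
\STATE Output $\widehat\pi$, drawn uniformly from $\pi_0,\dots,\pi_{K-1}$
\end{algorithmic}
\end{algorithm}

\section{Main Results}
We first bound the errors of the two networks, then describe how they pass through the policy update, and finally state the upper and lower bounds.

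\begin{assumption}[Bounded Reward]\label{as:r}
$|r(x)|\le1$ for all $x$.
\end{assumption}

\begin{assumption}[Action-Value Function Class]\label{as:q}
For every $\pi$ there is $w^\pi$ with $\|w^\pi\|_2\le R$ and $\|Q^\pi-u_{\alpha(0)}-\phi^\top w^\pi\|_\infty\le\zeta$.
\end{assumption}

The case $\zeta=0$ is the assumption of \citet{liu19}. Allowing $\zeta>0$ covers a class that does not depend on the initialization. Let $\cH$ be the reproducing kernel Hilbert space of the tangent kernel $\cK(x,y)=x^\top y\cdot\PP(z^\top x>0,\,z^\top y>0)$, where $z\sim\mathcal N(0,I_d)$.

\begin{proposition}\label{prop:rkhs}
If $\|Q^\pi\|_\cH\le R$ for all $\pi$, then with probability at least $1-1/m$ the centered network satisfies Assumption \ref{as:q} with $\zeta=cR\,(d\log(2m)/m)^{1/4}$.
\end{proposition}
\begin{proof}See Appendix \ref{app:rkhs}.\end{proof}

Let $\ell=\log(8AKT)$, and let $c_1$ be a sufficiently large absolute constant. We consider two schedules, where $\Lambda$ is used only in the analysis:
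\begin{align*}
&\text{(S1)}\quad \lambda=1, &&\eta=1/8, &&\beta\ge1, &&\Lambda=KT;\\
&\text{(S2)}\quad \lambda=1/A, &&\eta=1/(c_1H\ell^2), &&\beta\ge c_1(H+R), &&\Lambda=c_1R\eta T.
\end{align*}
Under (S2) we take $R\ge1$. Put $\Delta=R/\sqrt{\eta T}$ and $\zeta_0=\min\{\Delta/\sqrt H,\ \beta/(64HK)\}$. We require
\begin{equation}\label{eq:cond}
\Delta\le1,\qquad \zeta\le\frac{\Delta}{\sqrt H},\qquad
m\ge c_1d\Bigl(\frac{\Lambda^4}{\kappa^2\zeta_0^2}+\frac{\Lambda\log(2m)}{\zeta_0}\Bigr).
\end{equation}
The upper bounds are conditional on an initialization that satisfies Assumption \ref{as:q} and lies in the event of Lemma \ref{lem:lin}. That event has probability at least $1-1/m$.

\subsection{Errors of Policy Evaluation and Policy Improvement}\label{sec:errors}
Let $\E_k$ and $\PP_k$ condition on the history before iteration $k$. The next theorem splits a linearized version $\tQ_k$ of the critic into the true action-value function, a centered noise, and a small remainder.

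\begin{theorem}[Policy Evaluation Error]\label{thm:td}
Suppose that Assumptions \ref{as:r} and \ref{as:q} and condition \eqref{eq:cond} hold under either schedule. For each $k$ there are a function $\tQ_k=Q^{\pi_k}+\xi_k+B_k$ and an event $\mathsf R_k$, both determined by the end of iteration $k$, with the following properties.
\begin{enumerate}
\item[(a)] $\E_k[\xi_k(x)]=0$ for all $x$, and
\[
\E_{\nu_k}\Var_{\pi_k}(Q^{\pi_k})\le\frac2H,\qquad
\E_k\E_{\nu_k}\Var_{\pi_k}(\xi_k)\le\frac{8\eta}H,\qquad
\E_k\E_{\nu_k}\Var_{\pi_k}(B_k)\le c\Delta^2.
\]
\item[(b)] Under (S2), $(\E_k|\xi_k(x)|^\ell)^{1/\ell}\le2$ and $(\E_k|B_k(x)|^\ell)^{1/\ell}\le13R$ for every $x$.
\item[(c)] $\E_k\|\tQ_k\|_\infty\le6\sqrt T$ and $\PP_k(\mathsf R_k)\ge1-c/K^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Policy Improvement Error]\label{thm:actor}
The functions and events of Theorem \ref{thm:td} can be chosen so that $\|kf_{\theta_k}-\sum_{j<k}\tQ_j\|_\infty\le k\zeta_0$ on $\mathsf R_0\cap\dots\cap\mathsf R_{k-1}$.
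\end{theorem}
\begin{proof}Both theorems are proved in Appendix \ref{app:td}.\end{proof}

The bound on the variance of $\xi_k$ does not decay polynomially in $T$. Reducing this noise is left to the actor.

\subsection{Error Propagation}\label{sec:prop}
The errors above are measured under $\nu_k$, while performance is measured under $\nu^*$. Define
\[
\chi_k=\E_{\sigma_k}\bigl[(\mathrm d\sigma^*/\mathrm d\sigma_k)^2\bigr]^{1/2}.
\]
In the notation of \citet{liu19}, $\chi_k^2=(\varphi_k^*)^2+(\psi_k^*)^2$. This coefficient involves $\pi^*/\pi_k$. Our sharpest bounds assume nothing about that ratio and use the following condition instead.

\begin{assumption}[State Concentrability]\label{as:c}
Almost surely, $\nu^*\le C\nu_k$ for all $k<K$.
\end{assumption}

Let $S(f,g)=\Phi(f+g)-\Phi(f)-\la g,\link(f)\ra$ be the second-order cost of adding $g$ to $f$.

\begin{lemma}[Error Propagation]\label{lem:mirror}
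Let $f,g\in\RR^A$ and $p=\link(f)$.
\begin{enumerate}
\item[(a)] $|\log(\link(f+g)_a/p_a)|\le2\|g\|_\infty$ for all $a$.
\item[(b)] $S(f,g)\le\Var_p(g)+\spn(g)\ind\{\spn(g)>1\}$. If $\lambda=1$, then also $S(f,g)\le\Var_p(g)/2$.
\item[(c)] For every distribution $q$,
\[
\Phi(f)-\Phi(0)-\la f,q\ra\ \ge\ \lambda\sum_a\frac{q_a}{p_a}-\lambda A\log\bigl(eA(1+\spn(f))\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:mirror}.\end{proof}

\subsection{Global Convergence of Neural PPO}
\begin{theorem}[Global Rate of Convergence]\label{thm:main}
Suppose that Assumptions \ref{as:r} and \ref{as:q} and condition \eqref{eq:cond} hold.
\begin{enumerate}
\item[(i)] Under (S1) and Assumption \ref{as:c},
\[
\E[\Gap(\widehat\pi)]\le cH\Bigl(\frac{\beta A\ell}K+\frac{C}{H\beta}+\frac{KCR^2}{\beta T}\Bigr).
\]
\item[(ii)] Under (S2) and Assumption \ref{as:c},
\[
\E[\Gap(\widehat\pi)]\le cH\Bigl(\frac{\beta\ell}K+\frac{\min\{C,H^2\}}{H^2\beta}+\frac{KCAR^2H\ell^2}{\beta T}\Bigr).
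\]
\item[(iii)] Under (S2), without Assumption \ref{as:c},
\[
\E[\Gap(\widehat\pi)]\le cH\Bigl(\frac{\beta\ell}K+\frac1\beta+R\ell\sqrt{\frac HT}\cdot\frac1K\sum_{k<K}\E[\chi_k]\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:proof}.\end{proof}

The same bounds hold for $\E[\min_k\Gap(\pi_k)]$, since a minimum is at most an average.

\begin{corollary}[Sample Complexity]\label{cor}
Let $\epsilon\in(0,1)$, and in case (iii) suppose that $\chi_k\le\chi$ for all $k$. In the three cases of Theorem \ref{thm:main}, there are choices of $\beta,K,T$ that give $\E[\Gap(\widehat\pi)]\le\epsilon$ whenever $m$ and $\zeta$ satisfy \eqref{eq:cond}, with
\begin{align*}
\text{(i)}\quad KT&=\tO\bigl(C^2A^2R^2H^3\epsilon^{-4}\bigr),\\
\text{(ii)}\quad KT&=\tO\bigl(CAR^2H^3\epsilon^{-4}\cdot(\min\{C,H^2\}+\epsilon H(H+R))\bigr),\\
\text{(iii)}\quad KT&=\tO\bigl(\chi^2R^2H^4\epsilon^{-4}\cdot(H+\epsilon R)\bigr).
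\end{align*}
In case (i) we take $R\ge\epsilon/H$.
\end{corollary}
\begin{proof}
Choose the parameters from left to right in the following table, with sufficiently large constant factors and, for $K$ and $T$, logarithmic factors.
\[
\begin{array}{c|ccc}
&\beta&K&T\\\hline
\text{(i)}&C/\epsilon&AH\beta/\epsilon&CAR^2H^2/\epsilon^2\\
\text{(ii)}&H+R+\min\{C,H^2\}/(H\epsilon)&H\beta/\epsilon&CAR^2H^3/\epsilon^2\\
\text{(iii)}&R+H/\epsilon&H\beta/\epsilon&\chi^2R^2H^3/\epsilon^2
\end{array}
\]
Then $\Delta\le1$, and each of the three terms in the corresponding bound is at most $\epsilon/3$.
\end{proof}

As a function of $d$ and $\epsilon$, the width in \eqref{eq:cond} at $\kappa=1$ is $\tO(d\epsilon^{-18})$ under (S1) and $\tO(d\epsilon^{-10})$ under (S2). The width in \citet{liu19} is of order $\epsilon^{-36}$. For polynomially large $\kappa$, our requirements fall to $\tO(d\epsilon^{-5})$ and $\tO(d\epsilon^{-3})$. Obtaining the required $\zeta$ from Proposition \ref{prop:rkhs} takes width $\tO(d\epsilon^{-4})$. We do not claim that these widths are optimal.

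\subsection{Minimax Lower Bound}
Let $\mathfrak M(\gamma,A,R,C)$ consist of the MDPs, in any dimension, that satisfy Assumption \ref{as:r} and in which every policy $\pi$ has a unique stationary distribution, $\|Q^\pi\|_\cH\le R$, and $\nu^*\le C\nu_\pi$. Cases (i) and (ii) of Corollary \ref{cor} apply to this class by Proposition \ref{prop:rkhs}. The exceptional initializations add at most $4/m$ to the expected gap.

A \emph{learner with $N$ transitions} may choose an arbitrary policy before each draw, using its past observations and its own randomness. After $N$ draws it outputs a policy $\widehat\pi$.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
There is an absolute constant $c_2>0$ with the following property. Let $\gamma\in[1/2,1)$, $A\ge2$, $R\ge12$, $C\ge3$, and $\epsilon\in(0,1)$. Put $Z=CARH/\epsilon$ and suppose that $\epsilon\log Z\le c_2$. For every learner with
\[
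N\le c_2\,\frac{CAR^2H^3}{\epsilon^4\log^2Z}
\]
transitions, some MDP in $\mathfrak M(\gamma,A,R,C)$ with $d=\mathcal O(\log Z)$ has $\E[\Gap(\widehat\pi)]\ge\epsilon$.
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Within this range of parameters, Algorithm \ref{alg} is thus minimax-optimal up to logarithms in three regimes: when $C$ and $A$ are bounded; when $C$ is bounded and $\epsilon\le1/(H(H+R))$; and when $H$ is bounded and $\epsilon\le1/R$. The theorem does not exclude faster rates when $d$ stays fixed as $\epsilon\to0$.

\section{Proof of Global Convergence}\label{sec:proof}
We view the algorithm as mirror descent driven by $\tQ_k$ and track one potential. Its decrease bounds the gap, and its value bounds the ratio $\pi^*/\pi_k$.

\begin{lemma}[Performance Difference]\label{lem:pd}
For every policy $\pi$, we have $\E_{\nu^*}\la Q^\pi,\pi^*-\pi\ra=\Gap(\pi)/H$. Moreover,
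\[
\E_{\nu^*}\la|Q^\pi-V^\pi|,\pi\ra\le2\Gap(\pi),\qquad \E_{\nu^*}\Var_\pi(Q^\pi)\le4\Gap(\pi).
\]
\end{lemma}
\begin{proof}
The identity is that of \citet{kakade02}, in the form used by \citet{liu19}. By stationarity, $\E_{\sigma^*}[r]=\mathcal L(\pi^*)$ and $\E_{\sigma^*}[Q^\pi]=(1-\gamma)\mathcal L(\pi^*)+\gamma\mathcal L(\pi)$. Subtracting $\mathcal L(\pi)$ proves it. Next, $Q^\pi-V^\pi$ has mean zero under $\pi$ and is at most $V^{\pi^*}-V^\pi$. Its mean absolute value is therefore at most $2(V^{\pi^*}-V^\pi)$. The variance bound follows from $|Q^\pi-V^\pi|\le2$.
\end{proof}

Let $I_k$ be the indicator of $\mathsf R_0\cap\dots\cap\mathsf R_{k-1}$, with $I_0=1$. It is determined before iteration $k$. Define
\[
F_n=\frac1\beta\sum_{k<n}I_k\tQ_k,\qquad p_n=\link(F_n),\qquad
W_n=\E_{\nu^*}\bigl[\Phi(F_n)-\Phi(0)-\la F_n,\pi^*\ra\bigr].
\]
If $I_k=1$, Theorem \ref{thm:actor} gives $\|F_k-kf_{\theta_k}/\beta\|_\infty\le1/(64H)$. By Lemma \ref{lem:mirror}(a),
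\begin{equation}\label{eq:close}
|p_k-\pi_k|\le\pi_k/(16H)\quad\text{on }\{I_k=1\}.
\end{equation}
In particular, $p_k\le2\pi_k$ and $\Var_{p_k}\le2\Var_{\pi_k}$ on this event.

\begin{lemma}[One-Step Descent]\label{lem:step}
In cases (i), (ii), and (iii) of Theorem \ref{thm:main}, let $v=C(1/H+\Delta^2)$, $v=\min\{1,C/H^2\}$, and $v=1$, respectively. Then
\[
\beta\,\E_k[W_{k+1}-W_k]\le I_k\Bigl(-\frac{\Gap(\pi_k)}{2H}+c\chi_k\Delta+\frac{cv}\beta+\frac\beta K\Bigr).
\]
\end{lemma}
\begin{proof}
Both sides vanish if $I_k=0$. If $I_k=1$, then
\begin{equation}\label{eq:split}
\beta(W_{k+1}-W_k)=\E_{\nu^*}\la\tQ_k,p_k-\pi^*\ra+\beta\,\E_{\nu^*}S(F_k,\tQ_k/\beta).
\end{equation}
We will use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:transfer}
\E_{\sigma^*}|g|\le\chi_k\,\E_{\sigma_k}[g^2]^{1/2}.
\end{equation}

\noindent{\bf First-Order Term.} The contribution of $\xi_k$ has conditional mean zero. By Lemma \ref{lem:pd} and \eqref{eq:close},
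\[
\E_{\nu^*}\la Q^{\pi_k},p_k-\pi^*\ra=-\frac{\Gap(\pi_k)}H+\E_{\nu^*}\la Q^{\pi_k}-V^{\pi_k},p_k-\pi_k\ra\le-\frac{7\Gap(\pi_k)}{8H}.
\]
With $\bar B_k=B_k-\la B_k,\pi_k\ra$, we have
\[
\la B_k,p_k-\pi^*\ra\le2\Var_{\pi_k}(B_k)^{1/2}+\la|\bar B_k|,\pi^*\ra.
\]
By \eqref{eq:transfer} and Theorem \ref{thm:td}(a), applying $\E_k\E_{\nu^*}$ to the right side gives at most $c\chi_k\Delta$.

\vskip4pt
\noindent{\bf Second-Order Term.} Let $Y=\Var_{\pi_k}(Q^{\pi_k})+\Var_{\pi_k}(\xi_k)+\Var_{\pi_k}(B_k)$, so that $\Var_{p_k}(\tQ_k)\le6Y$. In case (i), Lemma \ref{lem:mirror}(b) gives $\beta S(F_k,\tQ_k/\beta)\le3Y/\beta$. Assumption \ref{as:c} and Theorem \ref{thm:td}(a) give $\E_k\E_{\nu^*}Y\le cv$, which completes this case.

Under (S2), Lemma \ref{lem:mirror}(b) gives
\[
\beta S(F_k,\tQ_k/\beta)\le6Y/\beta+\spn(\tQ_k)\ind\{\spn(\tQ_k)>\beta\}.
\]
We bound the four resulting terms.
\begin{itemize}
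\item By Lemma \ref{lem:pd} and $\beta\ge96H$, we have $6\beta^{-1}\E_{\nu^*}\Var_{\pi_k}(Q^{\pi_k})\le\Gap(\pi_k)/(4H)$.
\item By Theorem \ref{thm:td}(b), $\E_k\E_{\nu^*}\Var_{\pi_k}(\xi_k)\le4$. In case (ii) it is also at most $8C\eta/H\le8C/H^2$.
\item At each state, $\E_k\Var_{\pi_k}(B_k)\le13R\,(\E_k\Var_{\pi_k}(B_k))^{1/2}$ by Theorem \ref{thm:td}(b). By \eqref{eq:transfer}, its mean under $\nu^*$ is at most $cR\chi_k\Delta\le c\beta\chi_k\Delta$.
\item At each state, $(\E_k\spn(\tQ_k)^\ell)^{1/\ell}\le2A^{1/\ell}\cdot16R\le\beta/e$. The last term therefore has mean at most $\beta\,\E_k(\spn(\tQ_k)/\beta)^\ell\le\beta e^{-\ell}\le\beta/K$.
\end{itemize}
Inserting these bounds in \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n\le K$, define
\[
X_n=\E\Bigl[I_n\,\E_{\nu^*}\sum_a\frac{\pi^*(a\,|\,s)}{\pi_n(a\,|\,s)}\Bigr],\qquad X=\max_{n\le K}X_n,
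\]
where $\pi_K$ is given by the formula in Algorithm \ref{alg}. Given the initialization, finitely many TD steps keep the weights deterministically bounded. Hence the action probabilities are bounded below and $X<\infty$.

Theorem \ref{thm:td}(c) and $\beta\ge1$ give $\E\spn(F_n)\le12K\sqrt T$. By Lemma \ref{lem:mirror}(c), \eqref{eq:close}, and Jensen's inequality, $\E W_n\ge\lambda X_n/2-2\lambda A\ell$. Since $W_0=0$, summing Lemma \ref{lem:step} yields, for every $n\le K$,
\begin{equation}\label{eq:master}
\frac1{2H}\sum_{k<n}\E[I_k\Gap(\pi_k)]+\frac{\beta\lambda}2X_n\le U+c\Delta\sum_{k<n}\E[I_k\chi_k],
\qquad U=3\beta\lambda A\ell+\frac{cKv}\beta.
\end{equation}
Also, $\PP(I_k=0)\le c/K$ and $\Gap\le2$, so
\begin{equation}\label{eq:out}
\E[\Gap(\widehat\pi)]\le\frac1K\sum_{k<K}\E[I_k\Gap(\pi_k)]+\frac cK.
\end{equation}
Case (iii) follows from \eqref{eq:out} and \eqref{eq:master} with $n=K$.

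Under Assumption \ref{as:c}, we have $\chi_k^2\le C\,\E_{\nu^*}\sum_a\pi^*(a\,|\,s)/\pi_k(a\,|\,s)$, so $\E[I_k\chi_k]\le\sqrt{CX}$. The right side of \eqref{eq:master} is thus at most
\[
U+U'+\frac{\beta\lambda}4X,\qquad U'=\frac{cK^2C\Delta^2}{\beta\lambda}.
\]
The gaps are nonnegative, so choosing $n$ with $X_n=X$ gives $\beta\lambda X/4\le U+U'$. Taking $n=K$ and using \eqref{eq:out}, we conclude that
\[
\E[\Gap(\widehat\pi)]\le cH\Bigl(\frac{\beta\lambda A\ell}K+\frac v\beta+\frac{KC\Delta^2}{\beta\lambda}\Bigr).
\]
Substituting $\lambda$, $v$, and $\Delta^2=R^2/(\eta T)$ gives (i) and (ii). In case (i), the last term absorbs $C\Delta^2/\beta$.
\end{proof}

\appendix
\section{Proofs for Section \ref{sec:errors} and Proposition \ref{prop:rkhs}}
We use two Vapnik--Chervonenkis (VC) inequalities \citep[Sections 3 and 5]{bbl05}. Let $\widehat P$ be the empirical law of $m$ independent draws from $P$. Each of the following holds with probability at least $1-1/m$, uniformly over sets $E$ in a class of VC dimension at most $V$, where $V\ge1$:
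\begin{equation}\label{eq:vc}
\widehat P(E)\le2P(E)+\frac{cV\log(2m)}m,\qquad |\widehat P(E)-P(E)|\le c\sqrt{\frac{V\log(2m)}m}.
\end{equation}
Intersections of two halfspaces in $\RR^d$ have VC dimension $\mathcal O(d)$.

\subsection{Local Linearization}
As in \citet{ji20} and \citet{cayci22}, we track each neuron separately. Call $\alpha$ \emph{near} if $\|[\alpha]_i-[\alpha(0)]_i\|_2\le\Lambda/\sqrt m$ for all $i$.

\begin{lemma}\label{lem:lin}
Under the width condition in \eqref{eq:cond}, the following holds with probability at least $1-1/m$. Whenever $\alpha=\alpha(0)+\sum_j\mu_j\nabla u_{\alpha_j}(x_j)$ with all $\alpha_j$ near and $\sum_j|\mu_j|\le\Lambda$, the vector $\alpha$ is near and
\[
\Bigl\|u_\alpha-u_{\alpha(0)}-\phi^\top\sum_j\mu_j\phi(x_j)\Bigr\|_\infty\le\zeta_0.
\]
\end{lemma}
\begin{proof}
Every block of a gradient has norm at most $1/\sqrt m$, so $\alpha$ is near. Zero inputs contribute nothing. For $x\ne0$, near weights can change the activation pattern only on
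\[
J(x)=\bigl\{i:|[\alpha(0)]_i^\top x|\le\Lambda\|x\|_2/\sqrt m\bigr\}.
\]
Each $i$ belongs to $J(x)$ with probability at most $\Lambda\sqrt{d/m}/\kappa$. By \eqref{eq:vc}, with the stated probability $|J(x)|\le\varrho m$ for all $x\ne0$, where
\[
\varrho=2\Lambda\sqrt{d/m}/\kappa+cd\log(2m)/m.
\]
Each neuron in $J(x)$ contributes at most $\Lambda/m$ to the linearization error, so
\[
|u_\alpha(x)-u_{\alpha(0)}(x)-\phi(x)^\top(\alpha-\alpha(0))|\le\varrho\Lambda.
\]
Also, $|\phi(x)^\top(\nabla u_{\alpha_j}(x_j)-\phi(x_j))|\le|J(x_j)|/m\le\varrho$. The total error is at most $2\varrho\Lambda$, which is at most $\zeta_0$ by \eqref{eq:cond}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:td} and \ref{thm:actor}}\label{app:td}
Fix $k$, condition on the preceding history, and write $\pi=\pi_k$. In this subsection, $\E_t$ also conditions on the transitions with index below $t$ in the current run.

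\vskip4pt
\noindent{\bf Reduction to a Linear Recursion.} Call $t\le T$ \emph{regular} if $\eta\sum_{j<t}|\widehat\delta_j|\le\Lambda$, and let $\mathsf R_k$ be the event that $T$ is regular. Define $w_0=0$ and $w_{t+1}=w_t-\eta\delta_t\phi(x_t)$. Here $\delta_t=\widehat\delta_t$ if $t$ is regular. Otherwise, $\delta_t$ is the TD error in \eqref{eq:td} with $u_{\alpha(0)}+\phi^\top w_t$ in place of $Q_{\omega(t)}$. Let a bar denote the average over $t<T$, and set
\[
\tQ_k=u_{\alpha(0)}+\phi^\top\bar w.
\]
If $t$ is regular, so are all earlier times. By induction, $\omega(t)$ then has the form in Lemma \ref{lem:lin} with coefficients $-\eta\delta_j$, and
\[
\|Q_{\omega(t)}-u_{\alpha(0)}-\phi^\top w_t\|_\infty\le\zeta_0.
\]
That form is preserved by convex combinations. For $k\ge1$, on $\mathsf R_0\cap\dots\cap\mathsf R_{k-1}$, it therefore holds for $\theta_k=k^{-1}\sum_{j<k}\omega_j$, and Lemma \ref{lem:lin} proves Theorem \ref{thm:actor}.

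Whether or not $t$ is regular, $\delta_t$ is the TD error of a function uniformly within $\zeta+\zeta_0\le2\Delta/\sqrt H$ of $Q^\pi+\phi^\top(w_t-w^\pi)$. Hence
\[
\delta_t=(\phi(x_t)-\gamma\phi(x_t'))^\top(w_t-w^\pi)+z_t^{(1)}+z_t^{(2)},
\]
where
\[
z_t^{(1)}=Q^\pi(x_t)-(1-\gamma)r(x_t)-\gamma Q^\pi(x_t'),\qquad |z_t^{(2)}|\le4\Delta/\sqrt H.
\]
Both terms have absolute value at most $4$, and $\E_t[z_t^{(1)}\,|\,x_t]=0$. By linearity, $w_t-w^\pi=e_t^{(1)}+e_t^{(2)}$, where $e_0^{(1)}=0$, $e_0^{(2)}=-w^\pi$, and
\begin{equation}\label{eq:rec}
e_{t+1}^{(i)}=e_t^{(i)}-\eta\delta_t^{(i)}\phi(x_t),\qquad
\delta_t^{(i)}=(\phi(x_t)-\gamma\phi(x_t'))^\top e_t^{(i)}+z_t^{(i)}.
\end{equation}
We define
\[
\xi_k=\phi^\top\bar e^{(1)},\qquad B_k=\phi^\top\bar e^{(2)}+(u_{\alpha(0)}+\phi^\top w^\pi-Q^\pi).
\]
With $G=\E[\phi(x)(\phi(x)-\gamma\phi(x'))^\top]$, we have $\E e_{t+1}^{(1)}=(I-\eta G)\E e_t^{(1)}$. Thus $\xi_k$ has mean zero.

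\vskip4pt
\noindent{\bf The Dirichlet Form.} For a function $g$, write $g=g(x)$ and $g'=g(x')$. Since $x$ and $x'$ have the same law,
\[
\cE(g):=\E[g(g-\gamma g')]=(1-\gamma)\E[g^2]+\frac\gamma2\E[(g-g')^2].
\]
This convex quadratic form satisfies
\begin{equation}\label{eq:dir}
\E[g^2]\le H\cE(g),\qquad \E(g-\gamma g')^2=\E(g'-\gamma g)^2\le2\cE(g),\qquad \E_{\nu_\pi}\Var_\pi(g)\le2\cE(g).
\end{equation}
The first claim is immediate. In the second, both expectations equal $2\cE(g)-(1-\gamma^2)\E[g^2]$. For the third, $\E_{\nu_\pi}\Var_\pi(g)$ is at most $\E[g^2]$. It is also at most $\E(g'-g)^2$, because $a'\sim\pi(\cdot\,|\,s')$ given $(x,s')$. Averaging these two bounds with weights $1-\gamma$ and $\gamma$ proves the claim.

The Bellman equation gives $\cE(Q^\pi)=\E[Q^\pi r]/H\le1/H$. This proves the first variance bound in Theorem \ref{thm:td}(a). It also gives $\E(z_t^{(1)})^2\le2/H$, since $z_t^{(1)}$ is $Q^\pi(x_t)-\gamma Q^\pi(x_t')$ centered given $x_t$. For a vector $e$, we write $\cE(e)=\cE(\phi^\top e)=e^\top Ge$.

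\vskip4pt
\noindent{\bf Second Moments.} By \eqref{eq:dir},
\begin{equation}\label{eq:delta}
\E_t(\delta_t^{(1)})^2\le4\cE(e_t^{(1)})+4/H,\qquad \E_t(\delta_t^{(2)})^2\le4\cE(e_t^{(2)})+32\Delta^2.
\end{equation}
Expand the square in \eqref{eq:rec}. The cross term $2\E_t[z_t^{(i)}\phi(x_t)^\top e_t^{(i)}]$ vanishes for $i=1$. For $i=2$, its absolute value is at most $8\Delta\,\cE(e_t^{(2)})^{1/2}\le\cE(e_t^{(2)})/2+32\Delta^2$. Since $\eta\le1/8$,
\begin{align*}
\E_t\|e_{t+1}^{(1)}\|_2^2&\le\|e_t^{(1)}\|_2^2-\eta\,\cE(e_t^{(1)})+4\eta^2/H,\\
\E_t\|e_{t+1}^{(2)}\|_2^2&\le\|e_t^{(2)}\|_2^2-\eta\,\cE(e_t^{(2)})+36\eta\Delta^2.
\end{align*}
Summing and using $R^2=\eta T\Delta^2$, we obtain
\begin{equation}\label{eq:energy}
\frac1T\sum_{t<T}\E\,\cE(e_t^{(1)})\le\frac{4\eta}H,\qquad \frac1T\sum_{t<T}\E\,\cE(e_t^{(2)})\le37\Delta^2.
\end{equation}
Convexity of $\cE$, \eqref{eq:dir}, and $\zeta\le\Delta$ now prove the rest of part (a). The same recursions give $\E\|e_t^{(1)}\|_2^2\le T$ and $\E\|e_t^{(2)}\|_2^2\le37R^2\le5T$. Hence $\E\|\tQ_k\|_\infty\le2+4\sqrt T\le6\sqrt T$.

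\vskip4pt
\noindent{\bf Pointwise Moments under (S2).} Let $\|\cdot\|_{L^\ell}$ be the moment norm, and note that $\ell\ge2$. The martingale Rosenthal inequality \citep{hit90} states that, for an absolute constant $c_0$ and martingale differences $d_j$,
\begin{equation}\label{eq:ros}
\Bigl\|\sum_jd_j\Bigr\|_{L^\ell}\le c_0\ell\Bigl(\Bigl\|\sum_j\E_jd_j^2\Bigr\|_{L^{\ell/2}}^{1/2}+\Bigl(\sum_j\E|d_j|^\ell\Bigr)^{1/\ell}\Bigr).
\end{equation}
Let $M_i$ be the supremum of $\|v^\top e_t^{(i)}\|_{L^\ell}$ over $t\le T$ and deterministic $v$ with $\|v\|_2\le1$. It is finite because the iterates are bounded. Fix such $v$ and $t$, and let $v_n=(I-\eta G^\top)^nv$.

For $g=\phi^\top v_n$, stationarity gives $G^\top v_n=\E[\phi(x')(g'-\gamma g)]$. By \eqref{eq:dir}, $\|G^\top v_n\|_2^2\le2\cE(v_n)$, and so $\|v_{n+1}\|_2^2\le\|v_n\|_2^2-\eta\,\cE(v_n)$. The variables $h_j=v_{t-1-j}^\top\phi(x_j)$ therefore satisfy
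\begin{equation}\label{eq:h}
|h_j|\le1,\qquad \sum_{j<t}\E h_j^2\le H/\eta.
\end{equation}
Unrolling \eqref{eq:rec} around the matrix $I-\eta G$ gives
\[
v^\top e_t^{(i)}=v_t^\top e_0^{(i)}-\eta\sum_{j<t}\E_j[h_jz_j^{(i)}]-\eta\sum_{j<t}d_j,\qquad
d_j=h_j\delta_j^{(i)}-\E_j[h_j\delta_j^{(i)}].
\]
The first two terms vanish for $i=1$. For $i=2$, by \eqref{eq:h}, their absolute values sum to at most $R+(4\Delta/\sqrt H)\sqrt{\eta TH}=5R$.

The pair $(x_j,x_j')$ is independent of $e_j^{(i)}$. For every fixed value of this pair, $\delta_j^{(i)}$ thus has $L^\ell$ norm at most $2M_i+4$ over the earlier transitions. Minkowski's inequality and \eqref{eq:h} give
\[
\Bigl\|\sum_j\E_jd_j^2\Bigr\|_{L^{\ell/2}}\le(2M_i+4)^2\frac H\eta,\qquad
\sum_j\E|d_j|^\ell\le2^\ell(2M_i+4)^\ell\frac H\eta.
\]
By \eqref{eq:ros}, if $c_1\ge144c_0^2$, then
\[
\Bigl\|\eta\sum_jd_j\Bigr\|_{L^\ell}\le3c_0\ell\sqrt{\eta H}\,(2M_i+4)\le M_i/2+1.
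\]
Taking the supremum over $v$ and $t$ yields $M_1\le2$ and $M_2\le10R+2\le12R$. Since $\zeta\le1\le R$, part (b) follows. We also obtain $\|\delta_t\|_{L^\ell}\le36R$.

\vskip4pt
\noindent{\bf Probability of a Regular Run.} If $\mathsf R_k$ fails, then $\eta\sum_{t<T}|\delta_t|>\Lambda$, because $\delta_t=\widehat\delta_t$ before the first irregular time. Under (S1), \eqref{eq:delta} and \eqref{eq:energy} give $T^{-1}\sum_t\E\delta_t^2\le c$. Markov's inequality for the second moment then bounds the failure probability by $c/K^2$. Under (S2), the $\ell$-th moment bounds it by $(36/c_1)^\ell\le e^{-2\ell}\le K^{-2}$. This completes part (c). \qed

\subsection{Proof of Proposition \ref{prop:rkhs}}\label{app:rkhs}
By \eqref{eq:vc}, with the stated probability,
\[
\sup_{x,y}|\phi(x)^\top\phi(y)-\cK(x,y)|\le\delta:=c\sqrt{d\log(2m)/m}.
\]
Let $\|f\|_\cH\le R$ and fix finitely many points $x_i$. By the minimax theorem,
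\begin{align*}
\min_{\|w\|_2\le R}\max_i|f(x_i)-\phi(x_i)^\top w|
&=\max_{\|\mu\|_1\le1}\Bigl\{\sum_i\mu_if(x_i)-R\Bigl\|\sum_i\mu_i\phi(x_i)\Bigr\|_2\Bigr\}\\
&\le R\max_{\|\mu\|_1\le1}\Bigl\{\Bigl\|\sum_i\mu_i\cK(x_i,\cdot)\Bigr\|_\cH-\Bigl\|\sum_i\mu_i\phi(x_i)\Bigr\|_2\Bigr\}.
\end{align*}
The squares of the last two norms differ by at most $\delta$, so the right side is at most $R\sqrt\delta$. By compactness of the ball, one $w$ achieves this bound at all points simultaneously. \qed

\section{Proof of Lemma \ref{lem:mirror}}\label{app:mirror}
\noindent{\bf Part (a).} Let $p'=\link(f+g)$ and $\psi(t)=\log t-\lambda/t$. By \eqref{eq:link}, $\psi(p_a')-\psi(p_a)=g_a-\mu$ for a scalar $\mu$. The left side is nonnegative for some action and nonpositive for some action, so $|\mu|\le\|g\|_\infty$. Both summands of $\psi$ are increasing. Hence $|\log(p_a'/p_a)|\le|\psi(p_a')-\psi(p_a)|\le2\|g\|_\infty$.

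\vskip4pt
\noindent{\bf Part (b).} The proof of Proposition \ref{prop:update} shows that
\[
S(f,g)=\max_q\{\la g,q-p\ra-D(q\,\|\,p)\}\le\spn(g).
\]
Shift $g$ so that $\la g,p\ra=0$. If $\spn(g)\le1$, then $D\ge\KL$ and $e^t\le1+t+t^2$ on $[-1,1]$ give $S(f,g)\le\log\sum_ap_ae^{g_a}\le\Var_p(g)$.

For $t>0$, we have $t-1-\log t=\int_1^t(1-1/y)\,\mathrm dy\ge(t-1)^2/(2\max\{1,t\})$. If $\lambda=1$, then \eqref{eq:div} implies
\[
D(q\,\|\,p)\ge\sum_a\frac{(q_a-p_a)^2}{2p_a\max\{p_a,q_a\}}\ge\sum_a\frac{(q_a-p_a)^2}{2p_a}.
\]
Maximizing coordinatewise gives $S(f,g)\le\sum_ap_ag_a^2/2$.

\vskip4pt
\noindent{\bf Part (c).} Substituting \eqref{eq:link} into $\Phi(f)=\la f,p\ra-\Psi(p)$ gives
\[
\Phi(f)-\la f,q\ra=\sum_aq_a\log\frac1{p_a}+\lambda\sum_a\frac{q_a}{p_a}-\lambda A-\lambda\sum_a\log\frac1{p_a}.
\]
The first sum is nonnegative, and so is $-\Phi(0)=(\lambda A-1)\log A$. Since $\max_ap_a\ge1/A$, \eqref{eq:link} also gives $\spn(f)\ge\lambda(1/p_a-A)$ for each $a$. Thus $1/p_a\le A(1+\spn(f))$, and the claim follows. \qed

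\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We embed many independent bandit problems in one MDP and compare their laws as in \citet{auer02}. An action matters only through a transition of probability $1/H$. Its advantage is then of order $\epsilon/H$, so about $R^2H^2/\epsilon^2$ problems fit in the ball. A large set of gate states keeps any learner away from these problems for all but a fraction $\mathcal O(1/C)$ of its samples.

\vskip4pt
\noindent{\bf Construction.} Let $j$ be the smallest even integer with $j\ge6\log(2Z^8)$. Set
\[
h=\frac1H,\qquad \vartheta=72\epsilon,\qquad L=\Bigl\lfloor\frac{R^2H^2}{64j^2\vartheta^2}\Bigr\rfloor,\qquad n=\lceil Z^6\rceil,\qquad \iota=\frac h{8j\sqrt n}.
\]
For small enough $c_2$, we have $8j\vartheta\le1$, so $\vartheta\le1/2$ and $H\le L\le Z^2$. We also have
\begin{equation}\label{eq:N}
N\le\frac{CAL}{176\,h\vartheta^2}\le Z^4.
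\end{equation}
There are five types of states: an idle state $o$, $n$ gates, $L$ contexts, a state $+$, and a state $-$. Thus $|\cS|A\le Z^8$. The reward is $1$ at $+$, $0$ at contexts, and $-1$ elsewhere. Each gate or context $s$ has an unknown correct action $a_s$. The transitions are as follows.
\begin{itemize}
\item From $o$, move to a uniform gate with probability $1/C$, and otherwise stay.
\item From a gate $s$, move to a uniform context with probability $\iota$. Otherwise, move to a uniform gate if $a=a_s$, and to $o$ if $a\ne a_s$.
\item From a context $s$, move to $\pm$ with probability $h(1\pm\vartheta\ind\{a=a_s\})/2$, to a uniform gate with probability $\iota$, and otherwise to a uniform context.
\item From $\pm$, move to a uniform context with probability $h$, and otherwise stay.
\end{itemize}
Let $g_\pi$ and $q_\pi$ be the averages of $\pi(a_s\,|\,s)$ over gates and over contexts, respectively.

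\vskip4pt
\noindent{\bf Action-Value Functions.} Fix any policy $\pi$. The Bellman equations at $\pm$ give $V^\pi(+)-V^\pi(-)=2/(1+\gamma)$. At each context, the correct action therefore exceeds every other action in value by
\begin{equation}\label{eq:adv}
\gamma h\vartheta/(1+\gamma)\in[h\vartheta/3,\ h\vartheta/2].
\end{equation}
Let $U_o$, $U_g$, and $U_c$ be the averages of $1+V^\pi$ over the idle state, the gates, and the contexts. They lie in $[0,2]$, with $U_c\ge h$, and satisfy
\[
U_o=\gamma\bigl[(1-1/C)U_o+U_g/C\bigr],\qquad
U_g=\gamma\bigl[\iota U_c+(1-\iota)(g_\pi U_g+(1-g_\pi)U_o)\bigr].
\]
Hence $U_o\le\gamma U_g$ and $0<U_g\le2\iota H$. At each gate, the correct action is better by $\gamma(1-\iota)(U_g-U_o)\in(0,2\iota H]$.

It follows that $\pi^*$ always plays the correct action. Moreover, $Q^\pi=f_0+f_1$, where $f_0$ depends only on the type of the state, $|f_0|\le1$, and $f_1$ is supported on correct actions. As a vector indexed by $\cS\times\cA$,
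\begin{equation}\label{eq:f1}
\|f_1\|_2\le\sqrt L\,h\vartheta/2+2\iota H\sqrt n\le\frac R{16j}+\frac1{4j}.
\end{equation}

\noindent{\bf Embedding.} Assign unit vectors $v_s$ to states and $v_a$ to actions, with pairwise inner products at most $1/2$ in absolute value. Normalized random sign vectors in dimension $\mathcal O(\log Z)$ achieve this by Hoeffding's inequality. Represent $(s,a)$ by
\[
x=(e_{{\rm type}(s)},v_s,v_a)/\sqrt3,
\]
where $e_1,\dots,e_5$ is the standard basis of $\RR^5$. This embedding does not depend on the correct actions. Its points have unit norm, and distinct points satisfy $|x^\top y|\le5/6$.

On the unit sphere, with $t=x^\top y$, the kernel is $\cK(x,y)=t/4+t\arcsin(t)/(2\pi)$, where in this paragraph $\pi$ is the number. Its power series has nonnegative coefficients. Since $\binom{2i}{i}4^{-i}\ge1/(2i+1)$, the coefficient of $t^j$ is at least $1/(2\pi j^2)$. The linear term shows that the Gram matrix of $\cK$ dominates that of $\ind\{\text{same type}\}/12$. Hence $\|f_0\|_\cH\le\sqrt{60}<8$. Since $(5/6)^j\le1/(2Z^8)$, diagonal dominance shows that the Gram matrix of $t^j$ dominates $I/2$. Hence $\|f_1\|_\cH\le\sqrt{4\pi}\,j\|f_1\|_2\le R/4+1$ by \eqref{eq:f1}. Every action-value function thus has norm at most $9+R/4\le R$.

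\vskip4pt
\noindent{\bf Stationary Distributions.} Under any policy, every gate is reachable from every state, so $\nu_\pi$ is unique. The balance equations show that it is uniform on the gates and uniform on the contexts, and gives each of these two sets the mass
\[
\mu_\pi=\frac1{3+C(1-\iota)(1-g_\pi)}.
\]
They also give $\nu_\pi(\pm)=\mu_\pi(1\pm\vartheta q_\pi)/2$, with the remaining mass at $o$. For $\pi^*$, we have $\mu_{\pi^*}=1/3$ and $\nu^*(o)=0$. Therefore
\[
\nu^*\le(1+\vartheta)(1+C/3)\,\nu_\pi\le C\nu_\pi,
\]
and every instance belongs to $\mathfrak M(\gamma,A,R,C)$. By Lemma \ref{lem:pd} and \eqref{eq:adv}, and because gates contribute a nonnegative amount,
\begin{equation}\label{eq:gaplow}
\Gap(\pi)\ge\vartheta(1-q_\pi)/9.
\end{equation}

\noindent{\bf The Gates Cannot Be Learned.} Draw all correct actions independently and uniformly. The reward is determined by $s$, and the learner can generate $a'$ itself. We may therefore take each observation to be $(s,a,s')$. Condition on the learner's random seed. Over all possible transcripts, it queries at most $Z^{16N}$ policies, and this collection does not depend on the instance.

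For a fixed policy, $g_\pi$ is an average of $n$ independent variables in $[0,1]$ with mean $1/A\le1/2$. Hoeffding's inequality gives $\PP(g_\pi>3/4)\le e^{-n/8}$. By \eqref{eq:N} and $Z\ge144$, we have $Z^{16N}e^{-n/8}\le1/2$. With probability at least $1/2$ over the correct gate actions, every policy in the collection therefore has $g_\pi\le3/4$, and hence $\mu_\pi\le8/C$. Fix gate actions for which this holds.

\vskip4pt
\noindent{\bf Information About One Context.} Fix a context $s$ and the correct actions at all other contexts. Let $P_a$ be the law of the transcript when $a_s=a$. Let $P_0$ be its law when no action is correct at $s$. The formulas for $\nu_\pi$ still hold in the latter case, with $s$ contributing zero to $q_\pi$.

For $|t|,|t'|\le1/2$, the KL divergence between Bernoulli laws with means $(1+t)/2$ and $(1+t')/2$ is at most $4(t-t')^2/3$. One observation under a queried policy $\pi$ differs between the two instances in two places. The sampled state splits its mass between $+$ and $-$ differently, and so does the transition from $(s,a)$. The divergence of that observation is thus at most
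\[
\frac43\mu_\pi\vartheta^2\Bigl(\frac{\pi(a\,|\,s)^2}{L^2}+\frac{h\,\pi(a\,|\,s)}L\Bigr)\le\frac{22h\vartheta^2}{CL}\,\pi(a\,|\,s),
\]
where we used $L\ge H$ and $\mu_\pi\le8/C$. The chain rule gives $\sum_a\KL(P_0\,\|\,P_a)\le22Nh\vartheta^2/(CL)$. By Pinsker's inequality, Jensen's inequality, and \eqref{eq:N},
\[
\frac1A\sum_a\E_{P_a}[\widehat\pi(a\,|\,s)]\le\frac1A+\sqrt{\frac{11Nh\vartheta^2}{CAL}}\le\frac34.
\]
Averaging over contexts and their correct actions gives $\E[1-q_{\widehat\pi}]\ge1/4$ for the fixed seed and gate actions. Removing the conditioning gives $\E[1-q_{\widehat\pi}]\ge1/8$. By \eqref{eq:gaplow}, the expected gap averaged over instances is at least $\vartheta/72=\epsilon$, so some instance has expected gap at least $\epsilon$. \qed

\end{document}
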